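# MODE COUNTS MULTIPLY: THE QUERY COMPLEXITY OF COMPOSING PRETRAINED FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-free composition asks for a sample from $\prod_i (p^i)^{\alpha_i}$, given only the velocity fields of pretrained flows. Closed-form corrections are exact for Gaussian factors, and particle correctors are justified by large populations, but neither says how many network calls multimodal factors require. We determine this number. Let each $p^i$ be a Gaussian smoothing of a bounded law with covering number $K_i$, for example a mixture of $K_i$ unit Gaussians. For products and geometric means of $m\ge2$ flows, the worst-case number of calls is $K_1\cdots K_m$, up to factors polynomial in the dimension and the radius. These factors are polylogarithmic on our hard instances. The upper bound does not depend on the overlap of the factors, or on the weights and separation of their modes. It rests on a dimension-free inequality that bounds the $\chi^2$ divergence of the true composed path from a tempered copy of its endpoint. The lower bound holds for every adaptive algorithm, even when velocity derivatives are available, all but one mode of each factor is known, and the composition is nearly a single Gaussian. A negative exponent changes the answer: negation and the classifier-free guidance target require $e^{\Omega(d)}$ calls in dimension $d$, already with $4d+1$ modes.

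## 1 INTRODUCTION

A pretrained flow makes its own target easy to sample. Composition asks whether several flows also make their product, geometric mean, or negation easy to sample. The obstacle is that noising does not commute with multiplication, so summed scores describe the wrong path (Du et al., 2023).

Anonymous (2026) express the discrepancy as an overlap integral of endpoint posteriors and approximate it by Gaussian moment matching. Their correction treats exponents of either sign with one formula, uses only velocities and Jacobians, and is exact for Gaussian factors. They leave multimodal posteriors open. This raises the question of what the best possible method costs when the factors have many modes, and whether all operators in the family cost the same.

We answer both questions. Our results are the following.

1. **A comparison inequality (§3).** Adding noise to a composition with positive exponents is dominated, in $\chi^2$, by raising its density to a power (Thm. 1). For products and geometric means the divergence is $O(K_1\cdots K_m)$ at every time and in every dimension (Cor. 1). For the summed-score path it can be arbitrarily large with two modes on a line.
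2. **A sampler (§4).** A branching random walk samples these compositions to total variation $\varepsilon$ with $K_1\cdots K_m$ calls, times a polynomial overhead (Thm. 2). It tolerates inverse-polynomial velocity error and needs no overlap between the factors.
3. **A matching lower bound (§5).** The product $K_1\cdots K_m$ is necessary, although the factors have only $K_1+\dots+K_m$ modes in total (Thm. 3). Our sampler calls each flow at a single time near its endpoint. Access to the rest of the path therefore cannot improve the worst-case exponent.
4. **A dichotomy by sign (§5).** If any exponent is negative, exponentially many calls are needed, even with linearly many modes (Thm. 4).

## 2 RELATED WORK

**Composing diffusions and flows.** Du et al. (2023) run MCMC along the summed-score path. Feynman–Kac correctors reweight particles along that path (Skreta et al., 2025) and extend to more general targets (Mattar & Freedman, 2026). Kim et al. (2026) bound the instantaneous weight rates, and note that this does not settle computational cost. Linhart et al. (2026) and Anonymous (2026) fuse Gaussian approximations of the posteriors. To our knowledge, no earlier work gives matching upper and lower bounds on the number of calls.

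**Hardness of steering.** Tilting one diffusion model by a known quadratic reward is intractable under cryptographic or complexity assumptions (Gupta et al., 2024; Bruna & Han, 2024; Moitra et al., 2026). These constructions use priors with exponentially many modes. Our bounds are unconditional and concern factors with few modes. Xun & Price (2026) prove query lower bounds for sampling a single model.

**Tempering.** Ge et al. (2018) sample equal-covariance Gaussian mixtures by simulated tempering, in time polynomial in the inverse of the smallest weight. This is the closest earlier upper bound, because a product of such mixtures is again one. Its smallest weight, however, can be exponentially small in the squared radius. We take the use of tempering from their work. Our bound is linear in the number of components, has no weight dependence, and covers fractional powers and continuous mixing laws. They also prove a hidden-mode lower bound for unequal covariances. Our hard instances have equal covariances, and the mode stays hidden at every noise level. Without mixture structure, smooth densities can require exponentially many queries (He & Zhang, 2025).

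**Tools.** Branching by likelihood ratios goes back at least to Aldous & Vazirani (1994) and Grassberger (1997). Golowich et al. (2026) control particle methods through the $\chi^2$ divergence between ideal and surrogate marginals, and our variance calculation has the same form. The new input is a bound on that divergence. Its proof combines the weighted $L^2$ method of Davies (1987) with the logarithmic Sobolev inequality of Gross (1975). Bez et al. (2022) study related inequalities under semi-log-convexity. Gatmiry et al. (2024) use a covering condition like ours for learning.

## 3 NOISING AND TEMPERING A COMPOSITION

**Setup.** Write $G_\tau$ for the density of $\mathcal N(0,\tau I_d)$ and $\xi$ for a standard Gaussian vector. Flow $i$ uses the path $x_t=(1-t)x_0+tx_1$ with independent $x_0\sim G_1$ and $x_1\sim p^i$. Its velocity is $v^i(t,x)=\mathbb E[x_1-x_0\mid x_t=x]$.

**Assumption 1** (covering number)**.** For $i=1,\dots,m$, we have $p^i=\mu^i*G_1$. The law $\mu^i$ is supported in the ball of radius $R\ge1$ about the origin, and in a union of $K_i$ unit balls.

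The smoothing width is our unit of length. Any flow trained on bounded data and stopped before $t=1$ generates a law of this form after rescaling. If the data have covering dimension $k_i$, then $K_i=O(R)^{k_i}$.

Fix nonzero exponents with $a=\sum_i\alpha_i>0$, and put

$$\pi\propto\prod_i(p^i)^{\alpha_i},\qquad N=\prod_iK_i,\qquad N_\alpha=\prod_iK_i^{\max(1,\alpha_i)}.$$

For products and geometric means, $N_\alpha=N$. Implicit constants depend only on $m$ and the exponents.

An *$\eta$-accurate oracle of order $r$* is a fixed measurable map that takes $(i,t,x)$ and returns $\nabla_x^jv^i(t,x)$ for $0\le j\le r$, each with error at most $\eta$ in operator norm. A *call* is one evaluation of this map. Algorithms know $d$, $R$, the $K_i$ and the exponents.

**Lemma 1** (what a call reveals)**.** *Let $M^i(\theta,\lambda)$ be the mean of the law proportional to $e^{\langle\theta,u\rangle-\lambda|u|^2/2}\mu^i(du)$, and let $s_t=t^2+(1-t)^2\in[\frac12,1]$. Then*

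$$v^i(t,x)=\frac{(2t-1)\,x+(1-t)\,M^i(tx/s_t,\ t^2/s_t)}{s_t}.\tag{1}$$

Let $\phi^i(x)=\log\int e^{\langle x,u\rangle-|u|^2/2}\mu^i(du)$. This function is convex, and $\nabla\phi^i=M^i(\cdot,1)$. If $x\sim\pi$, then $z=\sqrt a\,x$ has density proportional to $e^{-U}$, where

$$U(z)=\tfrac12|z|^2-\phi(z),\qquad \phi(z)=\sum_i\alpha_i\big[\phi^i(z/\sqrt a)-\phi^i(0)\big].\tag{2}$$

When all exponents are positive, $\phi$ is convex, $|\nabla\phi|\le\sqrt aR$, and $\Delta\phi\le R^2$. For $0<b\le1$ define

$$\omega_b=(b/2\pi)^{d/2}e^{-bU},\qquad Z_b=\int\omega_b,\qquad \nu_b=\omega_1*G_{1/b-1},$$

with $\nu_1=\omega_1$. The tempered density $\omega_b$ can be evaluated. The noised density $\nu_b$ is the one that composition methods try to approximate.

**Theorem 1** (tempering dominates noising)**.** *Let $U=\frac12|z|^2-\phi$, where $\phi$ is any convex $C^2$ function with bounded first and second derivatives. For every $0<b\le1$,*

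$$\int\frac{\nu_b^2}{\omega_b}\le Z_1^{\,2-b}.\tag{3}$$

*Equality holds when $\phi$ is affine.*

If $\omega_1$ is a mixture of unit Gaussians, (3) follows from Jensen's inequality. Geometric means need not be such mixtures, and the theorem uses only convexity.

**Lemma 2** (tempered mass)**.** *Under Assumption 1 with positive exponents, $Z_b\le e^{(1+a)/2}N_\alpha Z_1^b$ for all $0<b\le1$.*

Normalizing (3) and applying Lemma 2 gives the following.

**Corollary 1** (the composed path)**.** *Under the same assumptions, let $0<t\le1$ and let $\pi_t$ be the law of $x_t/t$ for the flow with target $\pi$. With $b=t^2/(t^2+a(1-t)^2)$,*

$$1+\chi^2\Big(\pi_t\,\Big\|\,\pi^b\big/\!\textstyle\int\pi^b\Big)\le e^{(1+a)/2}N_\alpha .$$

**Remark 1** (summed scores have no such bound)**.** In one dimension, take the product with

$$\mu^1\propto\delta_{-\Gamma}+e^{-3\Gamma^2/8}\delta_{5\Gamma},\qquad\mu^2\propto\delta_{\Gamma}+e^{-3\Gamma^2/8}\delta_{5\Gamma}.$$

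In $(\mu^1*G_\tau)(\mu^2*G_\tau)$, the components at $0$ and $5\Gamma$ have weights proportional to $e^{-\Gamma^2/\tau}$ and $e^{-3\Gamma^2/4}$. The other two components are negligible for $\tau\le2$. The target ($\tau=1$) therefore concentrates near $5\Gamma$. At $t=\frac12$, the summed-score path ($\tau=2$) gives the half-line beyond $4\Gamma$ mass $O(e^{-\Gamma^2/4})$. The divergence of $\pi_{1/2}$ from that path is thus $\Omega(e^{\Gamma^2/4})$, while the bound in Corollary 1 is below 18.

## 4 A BRANCHING SAMPLER

**Theorem 2** (upper bound)**.** *Suppose Assumption 1 holds, all exponents are positive, and $0<\varepsilon\le1$. There is a constant $c_0>0$ such that, for any $\eta$-accurate oracle of order $0$ with $\eta\le c_0\,\varepsilon^{9/4}d^{-3/4}R^{-3}$, Algorithm 1 outputs a sample within total variation $\varepsilon$ of $\pi$. It makes at most*

$$N_\alpha\cdot\tilde O\big(d^{5/2}R^4\varepsilon^{-7/2}\big)$$

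*calls, where $\tilde O$ hides logarithms of $R$ and $1/\varepsilon$.*

**Parameters.** Put $\delta=\varepsilon/10$, $L=\sqrt{1+a}\,R$ and $D=L\sqrt{7d/\delta}$. Let $T=O(d\log 2L)$ be the least integer with $(1+1/d)^T\ge2L^2$. Set

$$b_k=(1+1/d)^{k-T},\qquad h_k=\frac1{b_k}-\frac1{b_{k+1}},\qquad W_0=\lceil4(T+1)/\delta\rceil,\qquad n=\lceil4W_0\log(1/\delta)\rceil .$$

**Lemma 3** (energy from velocities)**.** *Let $J=\lceil4LD/\delta\rceil$ and $\eta\le J^{-3/2}$. There is a fixed function $\hat U$ with $|\hat U-U|\le\delta$ on $\{|z|\le D\}$ that can be evaluated with $mJ$ calls, all at one time $t<1$.*

**Algorithm 1.** For $c=\lceil L^2\rceil,\lceil L^2\rceil-1,\dots,0$, define

$$\hat\omega_k(z)=(b_k/2\pi)^{d/2}e^{-b_k(\hat U(z)+c)}\,\mathbf 1\{|z|\le D\},$$

and run the following trial $n$ times independently.

1. Draw $y\sim G_{1/b_0}$. Place a Poisson number of level-$0$ particles at $y$, with mean $\hat\omega_0(y)/G_{1/b_0}(y)$.
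2. For $k=0,\dots,T-1$, each level-$k$ particle, at position $z$, independently draws $y\sim\mathcal N(z,h_kI)$. It places a Poisson number of level-$(k+1)$ particles at $y$, with mean $\hat\omega_{k+1}(y)/\hat\omega_k(z)$.
3. Let $W$ be the number of level-$T$ particles, called leaves. If $W\le W_0$, then with probability $W/W_0$ choose a uniform leaf $z$, output $z/\sqrt a$, and stop.

Output $0$ if no trial accepts, or once $S/\delta$ evaluations of $\hat U$ have been used, where

$$S=(\lceil L^2\rceil+1)\,n\,\big(1+2Te^{(1+a)/2}N_\alpha\big).$$

**Why it works.** The branching ratios telescope, so the mean density of level $k$ is essentially the tempered density. The loop over $c$ finds a normalization at which a tree has about one leaf on average. Lemma 2 then bounds the expected width of the tree by $O(N_\alpha)$. Theorem 1 bounds the second moment of the leaf count by $O(T)$, with no dependence on $N_\alpha$. The mode count is therefore paid only once. Particles never interact, and a depth-first traversal stores $O(T)$ points.

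**Remark 2** (other couplings)**.** The algorithm sees the flows only through $\hat U$. It therefore applies under any training coupling, including optimal transport, whenever endpoint log-likelihoods can be evaluated to additive error $\delta/(2a)$. It then uses $N_\alpha\cdot\tilde O(d^2R^2\varepsilon^{-2})$ likelihood evaluations.

## 5 LOWER BOUNDS

In this section $r\ge0$ and $0<\eta\le1$ are arbitrary, and $B=r+1+\log(1/\eta)$. Algorithms may be adaptive and randomized, and may use unlimited computation.

**Theorem 3** (mode counts multiply)**.** *Fix $m\ge2$ and positive exponents. Suppose $N$ is sufficiently large, $d\ge\log^4N$, and $K_i\ge d^4$ for all $i$. For every algorithm making at most $N/d^{3m+1}$ calls, there are mixtures $p^i$ of $K_i$ unit Gaussians with $R=O(dB)$, and an $\eta$-accurate oracle of order $r$, on which its output is at total variation at least $0.9$ from $\pi$.*

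*All but one atom of each $\mu^i$ may be disclosed to the algorithm, and $\pi$ is within total variation $0.01$ of a single Gaussian.*

Theorems 2 and 3 together determine the complexity.

**Corollary 2** (sharp rate)**.** *Fix $m\ge2$, exponents in $(0,1]$, and an order $r$. Take $K_i\ge\log^{17}N$, $d=\lceil\log^4N\rceil$, $R=\log^6N$ and $\eta=1/N$. The optimal worst-case number of calls for total variation $0.1$ lies between $N/\mathrm{polylog}\,N$ and $N\,\mathrm{polylog}\,N$.*

**The hard instance.** For a product of two factors with $K$ modes, each factor has $K-1$ decoys in random directions at radius about $\sqrt2\,\Gamma$. The two share one rare mode at radius about $\Gamma$. Decoys of different factors lie far apart, so the product selects the shared mode. A query detects that mode only if its correlation with the hidden direction is about $\sqrt2$ times its best correlation with a decoy. Matching the best decoy has probability about $1/K$, and the factor $\sqrt2$ squares this Gaussian tail.

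**Theorem 4** (negative exponents)**.** *Fix exponents with $a>0$, at least one of them negative, and let $d$ be sufficiently large. For every algorithm making at most $e^{d/9}$ calls, there are mixtures $p^i$ of at most $4d+1$ unit Gaussians with $R=O(dB)$, and an $\eta$-accurate oracle of order $r$, on which its output is at total variation at least $0.9$ from $\pi$.*

*For the guidance exponents $(1+\gamma,-\gamma)$ with any fixed $\gamma>0$, the law $p^1$ can be taken to be $p^2$ conditioned on a subset of its components.*

The product or geometric mean of these same flows takes $\mathrm{poly}(d)$ calls at suitable inverse-polynomial accuracy, by Theorem 2. Hence, for fixed exponents, composition under Assumption 1 has polynomial query complexity if and only if no exponent is negative. Both lower bounds cover particle methods and all closed-form corrections built from finitely many velocity derivatives.

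All proofs are in App. A.

## 6 LIMITATIONS

The upper bound needs velocities that are uniformly accurate on a ball, including regions where a factor has little mass. A small training loss does not ensure this, and Soiffer et al. (2026) study how learned models fail to extrapolate under composition. Covering numbers of image data may be very large. We have not optimized the polynomial overhead and report no experiments.

For exponents above $1$, a gap remains between the lower bound $N$ and the upper bound $N_\alpha$. The lower bounds allow any positive oracle error, at a logarithmic cost in $R$, but say nothing about exact real-valued oracles. They concern the flow whose endpoint is $p^i$, and do not cover additional access to a less smoothed version of $\mu^i$. Theorem 4 concerns the tilted law that motivates classifier-free guidance (Ho & Salimans, 2021), rather than the law that the usual guided sampler produces.

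## 7 CONCLUSION

Products and geometric means of pretrained flows cost, up to polynomial overhead, one call per tuple of modes. Tempering the endpoint attains this cost however little the factors overlap, and no correction of the path improves it in the worst case. Negative exponents destroy the convexity behind this guarantee, and their cost is exponential.

## REFERENCES

David Aldous and Umesh Vazirani. "Go with the winners" algorithms. In *FOCS*, 1994.

Anonymous. Score addition is not composition: Closed-form path corrections for training-free composition of pretrained flows. Submitted to *ICLR 2027*, 2026.

Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

Neal Bez, Shohei Nakamura, and Hiroshi Tsuji. Stability of hypercontractivity, the logarithmic Sobolev inequality, and Talagrand's cost inequality. arXiv:2201.12478, 2022.

Joan Bruna and Jiequn Han. Provable posterior sampling with denoising oracles via tilted transport. In *NeurIPS*, 2024.

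E. Brian Davies. Explicit constants for Gaussian upper bounds on heat kernels. *American Journal of Mathematics*, 109, 1987.

Yilun Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. In *ICML*, 2023.

Khashayar Gatmiry, Jonathan Kelner, and Holden Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

Rong Ge, Holden Lee, and Andrej Risteski. Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793, 2018.

Noah Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

Peter Grassberger. Pruned-enriched Rosenbluth method: Simulations of θ polymers of chain length up to 1 000 000. *Physical Review E*, 56, 1997.

Leonard Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

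Shivam Gupta, Ajil Jalal, Aditya Parulekar, Eric Price, and Zhiyang Xun. Diffusion posterior sampling is computationally intractable. In *ICML*, 2024.

Yuchen He and Chihao Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

Jonathan Ho and Tim Salimans. Classifier-free diffusion guidance. In *NeurIPS Workshop on Deep Generative Models and Downstream Applications*, 2021.

Sunjin Kim, Sungsoo Ahn, and Michael Chertkov. Selecting stable sampling dynamics for compositional diffusion: A Feynman–Kac weight reduction. arXiv:2611.29764, 2026.

Michel Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

Elliott Lieb and Michael Loss. *Analysis*, second edition. AMS, 2001.

Julia Linhart et al. Diffusion posterior sampling for simulation-based inference in tall data settings. *TMLR*, 2026.

Wael Mattar and Daniel Freedman. Composing and steering diffusion models with generalized Feynman-Kac correctors. arXiv:2610.40383, 2026.

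Ankur Moitra, Andrej Risteski, and Dhruv Rohatgi. Steering diffusion models with quadratic rewards: A fine-grained analysis. arXiv:2602.16570, 2026.

Marta Skreta et al. Feynman-Kac correctors in diffusion: Annealing, guidance, and product of experts. In *ICML*, 2025.

Duncan Soiffer, Chandler Squires, Yuan Guan, Jason Hartford, and Pradeep Ravikumar. Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920, 2026.

Zhiyang Xun and Eric Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A PROOFS

We use three standard facts.

**(F1)** If $\chi$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{\chi(\xi)}\le e^{\mathbb E\chi(\xi)+\Lambda^2/2}$ (Ledoux, 2001). If $\chi$ is also $C^2$ with bounded Hessian, the heat equation gives $\mathbb E\chi(\xi)\le\chi(0)+\frac12\sup\Delta\chi$.

**(F2)** For $\psi\in H^1(\mathbb R^d)$, $A=\int\psi^2>0$ and $b>0$ (Lieb & Loss, 2001, Thm. 8.14),

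$$\frac2b\int|\nabla\psi|^2\ge\int\psi^2\log\frac{\psi^2}{A}+\Big(d+\frac d2\log\frac{2\pi}b\Big)A .$$

**(F3)** For $w$ uniform on the unit sphere, a unit vector $\theta$, and $0\le\rho\le\frac12$,

$$\frac{(1-\rho^2)^{d/2}}{2d}\le\mathbb P(\langle w,\theta\rangle\ge\rho)\le e^{-d\rho^2/2}.$$

The upper bound is Lemma 2.2 of Ball (1997). For the lower bound, let $V_d$ be the volume of the unit ball. The cap has at least the area $V_{d-1}(1-\rho^2)^{(d-1)/2}$ of its base, and the sphere has area $dV_d\le2dV_{d-1}$.

### A.1 Lemma 1

Write $x_1=u+\xi$ with $u\sim\mu^i$. Given $u$, we have $x_t\sim\mathcal N(tu,s_tI)$, and the covariance of $x_1-x_0$ with $x_t$ is $(2t-1)I$. Hence

$$\mathbb E[x_1-x_0\mid x_t=x,u]=u+\frac{2t-1}{s_t}(x-tu)=\frac{(2t-1)x+(1-t)u}{s_t}.$$

By Bayes' rule, the posterior of $u$ is the tilt with $\theta=tx/s_t$ and $\lambda=t^2/s_t$. Averaging over it gives (1). □

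### A.2 Theorem 1

Adding a constant to $U$ multiplies both sides of (3) by the same factor, so we may assume $Z_1=1$.

*Step 1 (gradient bound).* Convexity of $\phi$ gives

$$U(z+y)\le U(z)+\langle\nabla U(z),y\rangle+\tfrac12|y|^2.\tag{4}$$

Integrating $e^{-U(z+y)}$ over $y$ yields $Z_1\ge e^{-U(z)+|\nabla U(z)|^2/2}$. Thus, whenever $Z_1\le1$,

$$|\nabla U|^2\le2U.\tag{5}$$

*Step 2 (weighted energy).* Parametrize by $s=1/b-1$, drop subscripts, and use dots for derivatives in $s$. Then $\dot b=-b^2$, $\dot\nu=\frac12\Delta\nu$ and $\dot\omega/\omega=b^2U-bd/2$. Put

$$f=\nu/\omega,\qquad\psi=\nu/\sqrt\omega,\qquad A(s)=\int\psi^2 .$$

Gaussian conditioning gives

$$\nu_b(z)=G_{1/b}(z)\,\mathbb E\,e^{\phi(bz+\sqrt{1-b}\,\xi)}.\tag{6}$$

Since $\phi$ has bounded derivatives, $f$ and $\nabla f$ are $O(e^{C|z|})$. Likewise $\nu$, $\omega$ and their first two spatial derivatives are $O(e^{C|z|-b|z|^2/2})$. These bounds are locally uniform in $s\ge0$, which justifies differentiation under the integral and integration by parts.

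Write $f=\psi\omega^{-1/2}$ and $\nu=\psi\omega^{1/2}$. The cross terms in $\langle\nabla f,\nabla\nu\rangle$ cancel, so

$$\int f\Delta\nu=-\int|\nabla\psi|^2+\frac{b^2}4\int\psi^2|\nabla U|^2 .$$

Using (5),

$$\dot A=\int f\Delta\nu-\int\psi^2\Big(b^2U-\frac{bd}2\Big)\le-\int|\nabla\psi|^2+\frac b2\int\psi^2(d-bU).$$

*Step 3 (cancellation of the dimension).* Substituting $\log\psi^2=\log f^2-bU-\frac d2\log\frac{2\pi}b$ into (F2) gives

$$\int|\nabla\psi|^2\ge\frac b2\int\psi^2\Big(\log\frac{f^2}A+d-bU\Big).$$

Hence $\dot A\le-\frac b2\int\psi^2\log(f^2/A)$.

Under the probability density $\psi^2/A$, the mean of $1/f$ is $A^{-1}\int\nu=1/A$. By Jensen's inequality, the mean of $\log f$ is at least $\log A$. Therefore

$$\dot A\le-\tfrac b2A\log A .$$

Since $A(0)=1$ and $\dot A\le0$ whenever $A\ge1$, we have $A\le1$ for all $s$.

If $\phi$ is affine and $Z_1=1$, then $\nu_b$ and $\omega_b$ are the same Gaussian density, so equality holds. □

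### A.3 Lemma 2

Add a constant to $U$ so that $Z_1=1$. Then $U\ge0$ by (5). Split $\mu^i$ into at most $K_i$ nonzero measures $\mu^i_j$, each supported in a unit ball with centre $o^i_j$.

For a tuple $\mathbf j=(j_1,\dots,j_m)$, define $U_{\mathbf j}$ by replacing $\mu^i$ with $\mu^i_{j_i}$ in the term $\phi^i(z/\sqrt a)$ of (2), keeping all additive constants. Then $U_{\mathbf j}\ge U\ge0$. The inequality $(\sum_{j\le K}y_j)^\theta\le K^{(\theta-1)_+}\sum_jy_j^\theta$, applied with $\theta=b\alpha_i$, gives

$$e^{-bU}\le\prod_iK_i^{(\alpha_i-1)_+}\sum_{\mathbf j}e^{-bU_{\mathbf j}} .$$

Fix $\mathbf j$. Put $o=a^{-1/2}\sum_i\alpha_io^i_{j_i}$ and $\chi(y)=\frac12|y|^2-U_{\mathbf j}(o+y)$. Every tilt of $\mu^i_j$ has mean within distance $1$ of $o^i_j$ and covariance of trace at most $1$. Hence $|\nabla\chi|\le\sqrt a$ and $\Delta\chi\le1$. Also $\chi(0)\le0$. By (F1),

$$(b/2\pi)^{d/2}\int e^{-bU_{\mathbf j}}=\mathbb E\,e^{b\chi(\xi/\sqrt b)}\le e^{1/2+ab/2}.$$

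Summing over at most $N$ tuples proves the lemma. □

### A.4 Lemma 3

Let $h=1/(R\sqrt J)$ and $t=1-h$. By (1), a call at $x=s_t\theta/t$ gives $M^i(\theta,\lambda)$ to error $\eta/h$, where $1-\lambda=h^2/s_t\le2h^2$. Moreover $|\partial_\lambda M^i|=\frac12|\mathrm{Cov}(u,|u|^2)|\le R^3/2$. One call therefore gives $\nabla\phi^i(\theta)$ to error

$$\eta/h+h^2R^3\le2R/J .$$

Thus $m$ calls give $\nabla\phi$ to error $2L/J$.

For $|z|\le D$, write $\phi(z)=\int_0^1\langle\nabla\phi(sz),z\rangle\,ds$. The integrand is monotone and bounded in absolute value by $LD$. Its left Riemann sum with $J$ nodes has error at most $2LD/J$. The gradient errors add at most $2LD/J$, and the total is at most $\delta$. □

### A.5 Theorem 2

For small enough $c_0$, the hypothesis on $\eta$ implies that of Lemma 3. In Steps 1–4, fix $c$, replace $U$ by $U+c$, and assume that $Z:=Z_1\le1$. On the ball $\mathcal B=\{|z|\le D\}$ we have $e^{-\delta}\le\hat\omega_k/\omega_{b_k}\le e^\delta$.

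*Step 1 (two Gaussian estimates).* Let $b<b'\le1$ and $h=1/b-1/b'$, so that $1-bh=b/b'$. By (4), a Gaussian integral, and (5),

$$\mathbb E\,e^{bU(y+\sqrt h\xi)}\le(1-bh)^{-d/2}\exp\Big(bU(y)+\frac{b^2h|\nabla U(y)|^2}{2(1-bh)}\Big)\le(b'/b)^{d/2}e^{b'U(y)} .$$

Including the prefactors of $\omega_b$ and $\omega_{b'}$ gives

$$G_{h_k}*\frac1{\omega_{b_k}}\le\frac{(1+1/d)^d}{\omega_{b_{k+1}}}\le\frac e{\omega_{b_{k+1}}}.\tag{7}$$

Next let $F(y)$ be the value of $\nu_{b_0}/G_{1/b_0}$ at $y/\sqrt{b_0}$. By (6), $\log F$ is $L\sqrt{b_0}$-Lipschitz, and $\mathbb EF(\xi)=Z$. Since $2L^2b_0\le1$, (F1) and Jensen's inequality give

$$\int\frac{\nu_{b_0}^2}{G_{1/b_0}}=\mathbb EF(\xi)^2\le e^{2\mathbb E\log F(\xi)+2L^2b_0}\le eZ^2.\tag{8}$$

*Step 2 (first moment).* Let $\rho_k$ be the mean density of level-$k$ particles. Then $\rho_0=\hat\omega_0$ and

$$\rho_{k+1}(y)=\hat\omega_{k+1}(y)\int_{\mathcal B}G_{h_k}(y-z)\frac{\rho_k(z)}{\hat\omega_k(z)}\,dz .$$

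By induction, for $y\in\mathcal B$, the ratio $\rho_k(y)/\hat\omega_k(y)$ is the probability that the reversed walk $Y_k=y$, $Y_j=Y_{j+1}+\sqrt{h_j}\,\xi_j$ stays in $\mathcal B$ down to level $0$. In particular $\rho_k\le\hat\omega_k$.

Start this walk from $Y_T\sim\omega_1/Z$. Integration by parts gives $\mathbb E|Y_T|^2=d+\mathbb E\langle Y_T,\nabla\phi(Y_T)\rangle$, so $\mathbb E|Y_T|^2\le2d+L^2$. Minimality of $T$ gives $1/b_0\le4L^2$, and hence $\mathbb E|Y_0|^2\le7dL^2$. By Doob's inequality the walk leaves $\mathcal B$ with probability at most $\delta$. Therefore

$$\mathbb EW\ge e^{-\delta}(1-\delta)Z\ge(1-2\delta)Z.\tag{9}$$

*Step 3 (second moment).* Let $n_k(y)$ be the expected number of leaves descending from a level-$k$ particle at $y\in\mathcal B$. Then $n_T=1$, and $\hat\omega_kn_k=G_{h_k}*(\hat\omega_{k+1}n_{k+1})$ on $\mathcal B$. Hence $\hat\omega_kn_k\le e^\delta\nu_{b_k}$.

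The ancestral lines of two distinct leaves split at a unique pair of siblings. A Poisson variable of mean $\lambda$ has second factorial moment $\lambda^2$. Summing over the level of the split,

$$\mathbb EW(W-1)=\int\frac{(\hat\omega_0n_0)^2}{G_{1/b_0}}+\sum_{k<T}\int\!\!\int_{\mathcal B}\frac{\rho_k(z)}{\hat\omega_k(z)^2}\,G_{h_k}(y-z)\,(\hat\omega_{k+1}n_{k+1})^2(y)\,dz\,dy .$$

On $\mathcal B$ we have $\rho_k/\hat\omega_k^2\le e^\delta/\omega_{b_k}$. Applying (7), (8) and then Theorem 1,

$$\mathbb EW(W-1)\le e^{1+3\delta}\Big(Z^2+\sum_{k=1}^T\int\frac{\nu_{b_k}^2}{\omega_{b_k}}\Big)\le4(T+1)Z.\tag{10}$$

The last step uses $Z\le1$ and $\delta\le0.1$.

*Step 4 (one trial).* By (10), $\mathbb E[W\mathbf 1\{W>W_0\}]\le\mathbb EW(W-1)/W_0\le\delta Z$. Together with (9), this shows that a trial accepts with probability at least $(1-3\delta)Z/W_0$.

The subprobability density of the accepted leaf is at most $\rho_T/W_0\le e^\delta\omega_1/W_0$. Conditional on acceptance, its density is therefore at most $e^\delta/(1-3\delta)$ times the target density $\omega_1/Z$. The total variation distance is at most $1-e^{-\delta}(1-3\delta)\le4\delta$.

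By Step 2 and Lemma 2, the expected number of evaluations of $\hat U$ in the trial is at most

$$1+\sum_{k<T}\int\rho_k\le1+2Te^{(1+a)/2}N_\alpha .$$

*Step 5 (normalization).* With $\phi$ as in (2), the mass at shift $c$ is $Z=e^{-c}\,\mathbb Ee^{\phi(\xi)}$. Jensen's inequality and (F1) give $0\le\log\mathbb Ee^{\phi(\xi)}\le L^2$. So the loop contains a value $c_*$ with $1/e<Z\le1$, and $Z\le1$ at every earlier value.

At $c_*$ a trial accepts with probability at least $0.7/(eW_0)\ge1/(4W_0)$. All $n$ trials fail with probability at most $\delta$.

Consider the process that runs only the stages $c\ge c_*$, with no evaluation budget. By Step 4, its output is within $5\delta$ of $\pi$, and its expected number of evaluations is at most $S$. It exceeds the budget $S/\delta$ with probability at most $\delta$. Algorithm 1 agrees with this process whenever the process accepts within the budget. The failure to accept is already counted in the $5\delta$, so the total error is at most $6\delta\le\varepsilon$.

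Finally, $J=O(R^2\sqrt d\,\varepsilon^{-3/2})$ and $S/\delta=N_\alpha\cdot\tilde O(d^2R^2\varepsilon^{-2})$. Each evaluation takes $mJ$ calls, which gives the stated bound. □

### A.6 Hiding an atom

We specify a finite mixture by atoms $u$ and costs $c(u)$:

$$\mu\propto\sum_ue^{|u|^2/2-c(u)}\delta_u,\qquad p(x)\propto e^{-|x|^2/2}\sum_ue^{\langle u,x\rangle-c(u)} .$$

**Lemma 4** (invisibility at all times)**.** *Let $v$ be the velocity of such a mixture, with atoms of norm at most $R$. Let $\bar v$ be the velocity after one atom $u_*$ is deleted. Suppose that at a point $x$ some remaining atom $u$ satisfies*

$$\langle u,x\rangle\ge\langle u_*,x\rangle,\qquad|u|\ge|u_*|,\qquad c(u_*)-c(u)\ge g .$$

*Then for all $t\in[0,1]$ and $j\ge0$,*

$$\|\nabla_x^jv(t,x)-\nabla_x^j\bar v(t,x)\|\le2e^{-g}\big(2(j+1)R\big)^{j+1}.$$

*Proof.* In (1), the posterior weight of an atom $u$ is proportional to

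$$\exp\big(\langle\theta,u\rangle+\tfrac12(1-\lambda)|u|^2-c(u)\big).$$

Here $\theta$ is a nonnegative multiple of $x$ and $\lambda\le1$. So $u_*$ has posterior mass at most $e^{-g}$, and the two posteriors differ by at most $e^{-g}$ in total variation.

The tensor $\nabla^j_\theta M$ is the posterior cumulant of order $l=j+1$. Evaluated on unit vectors, it is a sum over set partitions $P$ of $\{1,\dots,l\}$ of products of $|P|$ moments, with coefficients $\pm(|P|-1)!$. Each product changes by at most $2e^{-g}|P|R^l$, and $\sum_P|P|!\le l^l$. The chain rule in (1) contributes a factor at most $2^l$. □

In particular, if $R=O(dB)$, $g\ge dB^2$ and $d$ is sufficiently large, this error is at most $\eta$ for every $j\le r$.

**Lemma 5** (adaptive algorithms)**.** *Let instances be indexed by a random $w$. Let $C_w\subset\mathbb R^d$ satisfy $\mathbb P(x\in C_w)\le p$ for each fixed $x$. Suppose there are reference flows, independent of $w$, that agree with instance $w$ to accuracy $\eta$ and order $r$ at all times and all $x\notin C_w$. For every algorithm making at most $Q$ calls, there are a value of $w$ and an $\eta$-accurate oracle on which the output lies in $C_w$ with probability at most $(Q+1)p$.*

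*Proof.* Let the oracle for $w$ answer with the true flows on $C_w$ and with the reference flows elsewhere. Run the algorithm once on the reference flows alone. Its query points and output are independent of $w$, so they all avoid $C_w$ with probability at least $1-(Q+1)p$. On that event, the run with the oracle for $w$ and the same random seed is identical. Averaging over $w$ gives the claim. □

### A.7 Theorem 3

All limits are as $N\to\infty$, uniformly in the other parameters. Put

$$\ell=\log N,\quad\delta=\frac1\ell,\quad\ell_i=\log\frac{K_i}{d^3},\quad\kappa_i=\frac{\ell_i}{\sum_j\ell_j},\quad\tau^2=\frac2d\sum_j\ell_j,\quad\zeta=2\sqrt{\ell/d}.$$

Since $\ell_i\ge\log d\ge4$ and $m\ge2$, we have $4\delta\le\kappa_i\le1-4\delta$. Since $d\ge\ell^4$, we have $\tau\to0$ and, for large $N$, $m^2\zeta\le\delta$.

*Step 1 (decoy directions).* We claim there are sets $E_i$ of $K_i-1$ unit vectors such that

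$$\max_{y\in E_i}\langle y,x\rangle\ge\sqrt{\kappa_i}\,\tau|x|\ \text{ for all }x,\qquad\langle y,y'\rangle\le\zeta\ \text{ for }y\in E_i,\ y'\in E_j,\ i\ne j.\tag{11}$$

Draw all the vectors independently and uniformly. Let $\rho=\sqrt{\kappa_i}\,\tau+1/d$. Then $d\rho^2/2=\ell_i+o(1)$ and $d\rho^4=o(1)$. By (F3), a cap with threshold $\rho$ has measure at least $d^2/(4K_i)$. So $E_i$ misses a given such cap with probability at most $e^{-d^2/8}$. A union bound over a $1/d$-net of the sphere, of size at most $(3d)^d$, gives the first property with probability $1-o(1)$.

For the second property, each of at most $m^2N$ pairs fails with probability at most $e^{-d\zeta^2/2}=N^{-2}$. This proves the claim. Fix sets satisfying (11).

Let $w$ be uniform on the sphere, conditioned on $\langle w,y\rangle\le\zeta$ for all $y\in\bigcup_iE_i$. The conditioning event has probability at least $1-m/N\ge\frac12$. Define

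$$C_w=\{x:\ (1+2\delta)\langle w,x\rangle>\tau|x|\}.$$

By (F3) and $(1+2\delta)^{-2}\ge1-4\delta$, every fixed $x$ satisfies

$$\mathbb P(x\in C_w)\le2e^{-(1-4\delta)\sum_i\ell_i}\le2e^4d^{3m}/N.\tag{12}$$

*Step 2 (the factors).* Let $\Gamma=dB$ and $q_i=\alpha_i/a$. Factor $i$ has a decoy for each $y\in E_i$ and one hidden atom:

$$u=\frac{\Gamma\sqrt{\kappa_i}}{q_i}\,y,\qquad c(u)=(1+\delta)\frac{\Gamma^2\kappa_i}{2q_i};$$

$$u^i_*=(1+2\delta)\frac{\Gamma\kappa_i}{q_i}\,w,\qquad c(u^i_*)=(1+2\delta)\frac{\Gamma^2\kappa_i}{2q_i}.$$

Since $(1+2\delta)^2\kappa_i\le(1+2\delta)^2(1-4\delta)\le1$, the hidden atom is no longer than the decoys. All atoms have norm at most $\Gamma/\min_iq_i=O(dB)$.

If $x\notin C_w$, then $\langle u^i_*,x\rangle\le\Gamma\kappa_i\tau|x|/q_i$. By (11), some decoy has at least this inner product with $x$. The cost gap is

$$\frac{\delta\Gamma^2\kappa_i}{2q_i}\ge2\delta^2\Gamma^2\ge dB^2 .$$

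By Lemma 4, the flows built from the decoys alone serve as reference flows in Lemma 5.

*Step 3 (the composition).* For a tuple $\mathbf u=(u_1,\dots,u_m)$ with one atom from each factor, put

$$P_{\mathbf u}(x)=e^{-a|x|^2/2}\prod_ie^{\alpha_i(\langle u_i,x\rangle-c(u_i))}=e^{aH(\mathbf u)}\,e^{-a|x-\sum_iq_iu_i|^2/2},$$

where $H(\mathbf u)=\frac12|\sum_iq_iu_i|^2-\sum_iq_ic(u_i)$. For the tuple $*$ of hidden atoms,

$$2H(*)/\Gamma^2=(1+2\delta)^2-(1+2\delta)\ge2\delta .$$

For any other tuple, let $\kappa$ be the sum of $\kappa_i$ over its hidden atoms. Then $\kappa\le1-4\delta$, so $\sigma:=(1+2\delta)\kappa\le1$. The vector $\Gamma^{-1}\sum_iq_iu_i$ is a combination of at most $m$ unit vectors, with coefficients in $[0,1]$ and pairwise inner products at most $\zeta$. Hence

$$2H(\mathbf u)/\Gamma^2\le\sigma^2+(1-\kappa)+m^2\zeta-\sigma-(1+\delta)(1-\kappa)\le m^2\zeta\le\delta .$$

Let $\tilde\pi(x)=e^{-a|x|^2/2}\prod_i\big(\sum_ue^{\langle u,x\rangle-c(u)}\big)^{\alpha_i}$, which is proportional to $\pi$. At each $x$, the sum for factor $i$ is either at most $1+1/N$ times its hidden term, or at most $2N^2$ times its largest decoy term. Therefore

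$$P_*\le\tilde\pi\le(1+1/N)^aP_*+(2N^2)^a\sum_{\mathbf u\ne*}P_{\mathbf u}.$$

Integrating, and using $\delta\Gamma^2\ge\ell^7$,

$$1\le\frac{\int\tilde\pi}{\int P_*}\le(1+1/N)^a+N(2N^2)^ae^{-a\delta\Gamma^2/2}=1+o(1).$$

So $\pi$ is within total variation $o(1)$ of $\mathcal N((1+2\delta)\Gamma w,\,I/a)$. Since $\Gamma\ge d$ and $\tau\to0$, it follows that $\pi(C_w)=1-o(1)$ for every admissible $w$.

*Step 4 (conclusion).* Let $Q\le N/d^{3m+1}$. Since $N\ge d^{4m}$, the bound (12) multiplied by $Q+1$ is $O(1/d)$. By Lemma 5, there is an instance on which the output lies in $C_w$ with probability $o(1)$. Its total variation distance from $\pi$ is then $1-o(1)$. The decoys do not depend on $w$ or on the algorithm, so they may be disclosed. □

### A.8 Theorem 4

Let $\alpha$ be the sum of the positive exponents and $-\gamma$ the sum of the negative ones, so that $a=\alpha-\gamma>0$. We use one law $p^+$ for all positive factors and one law $p^-$ for all negative factors.

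*Step 1 (the factors).* Let $\rho=\max(\frac12,\gamma/\alpha)<1$, and let $\Gamma=CB$ for a large constant $C$. Put

$$X=(1-\rho)\Gamma,\qquad\Lambda=\rho\Gamma d,\qquad\Lambda'=\alpha\Lambda/\gamma\ge\Gamma d .$$

Let $w$ be uniform on $\{\pm1\}^d$, and define

$$F_\Lambda(x)=\sum_{j=1}^d\big(e^{\Lambda x_j}+e^{-\Lambda x_j}\big),\qquad h(x)=e^{\Gamma\langle w,x\rangle-X^2d/4},$$

$$p^+\propto e^{-|x|^2/2}(F_\Lambda+h),\qquad p^-\propto e^{-|x|^2/2}(F_\Lambda+h+F_{\Lambda'}).$$

These are mixtures of $2d+1$ and $4d+1$ unit Gaussians, with $R=\Lambda'=O(dB)$. The first is the second conditioned on a subset of its components.

*Step 2 (hiding).* Let $C_w=\{x:\langle w,x\rangle>\rho d\|x\|_\infty\}$. For fixed $x$, Hoeffding's inequality and $|x|^2\le d\|x\|_\infty^2$ give

$$\mathbb P(x\in C_w)\le e^{-\rho^2d/2}\le e^{-d/8}.$$

If $x\notin C_w$, some atom of $F_\Lambda$ has inner product $\Lambda\|x\|_\infty\ge\langle\Gamma w,x\rangle$ with $x$. Its norm is $\Lambda\ge\Gamma\sqrt d=|\Gamma w|$ for $d\ge4$. The cost gap is $X^2d/4\ge dB^2$ for large $C$. Lemma 4 applies to both flows, so deleting $h$ gives reference flows for Lemma 5.

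*Step 3 (the composition).* Let

$$\tilde\pi=e^{-a|x|^2/2}(F_\Lambda+h)^\alpha(F_\Lambda+h+F_{\Lambda'})^{-\gamma}.$$

Since $\Lambda'\ge\Gamma d\ge\Lambda$, at every $x$ we have

$$e^{\Lambda'\|x\|_\infty}\le F_\Lambda+h+F_{\Lambda'}\le(4d+1)\,e^{\Lambda'\|x\|_\infty}.\tag{13}$$

Outside $C_w$ we have $F_\Lambda+h\le(2d+1)e^{\Lambda\|x\|_\infty}$. Because $\alpha\Lambda=\gamma\Lambda'$, the terms in $\|x\|_\infty$ cancel, and

$$\int_{C_w^c}\tilde\pi\le(2d+1)^\alpha(2\pi/a)^{d/2}.$$

Now consider the unit cube $\{x:X\le w_jx_j\le X+1\text{ for all }j\}$. On it,

$$|x|^2\le d(X+1)^2,\qquad\Gamma\langle w,x\rangle-\Lambda\|x\|_\infty\ge d(X^2-\Gamma).$$

Using $F_\Lambda+h\ge h$, the upper bound in (13), and $a\le\alpha$, we obtain on this cube

$$\tilde\pi\ge(4d+1)^{-\gamma}\exp\Big(\alpha d\Big[X^2-\Gamma-\frac{X^2}4-\frac{(X+1)^2}2\Big]\Big)\ge(4d+1)^{-\gamma}e^{\alpha dX^2/8}$$

for large $C$. The cube has volume $1$. Increasing $C$ if necessary,

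$$\pi(C_w^c)\le(4d+1)^{\alpha+\gamma}(2\pi/a)^{d/2}e^{-\alpha dX^2/8}\le e^{-d}.$$

*Step 4 (conclusion).* By Lemma 5, every algorithm making at most $Q$ calls has an instance on which its total variation error is at least

$$1-e^{-d}-(Q+1)e^{-d/8}.$$

For $Q\le e^{d/9}$ and large $d$, this exceeds $0.9$. □
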